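# ReSync: Multiscale Resynchronization for Online Learning with Edit-Distance Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning and decision-making with a predicted input sequence that differs from the true one by $K$ insertions, deletions, and substitutions. Guarantees based on position-by-position error can become vacuous after one deletion. We develop ReSync, a deterministic polynomial-time meta-algorithm that repairs the prediction online with $O(K\log K)$ edits, compared with $O(K^2)$ for the known random-walk alignment. It gives regret $O(K\log k)$ against the offline optimum for caching and for $k$-server on bounded metrics, and optimal regret for metrical task systems. We also show that linear dependence on $K$ is impossible in general. For forecasting in blocks of length at most $m$ under edit loss, the minimax total loss is $\Theta\big(K\sqrt{\log(2+\min\{K,m\})}\big)$.

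## 1. Introduction

A learning-augmented algorithm is often given a forecast of its entire input, such as an earlier memory trace, a timetable, or a previous version of a document. Existing analyses compare the $t$-th predicted request with the $t$-th actual request. For several problems, the loss against the offline optimum is then linear in the number of disagreements (Eliáš et al. 2024, Chen et al. 2025).

This error measure assumes that the two sequences stay synchronized. If a loop runs once more than expected, or one order is cancelled, every later position may disagree although the forecast is essentially right. Edit distance describes such errors better. This raises a question that the existing analyses leave open:

> Is a prediction that is wrong by $K$ edits as useful to an online learner as one that is wrong by $K$ substitutions?

The obstacle is that the alignment must be inferred online. A deletion inside a repetitive stretch can remain invisible for arbitrarily long, while decisions that depend on it must still be made. We show that the answer is *almost, but not exactly*: a factor $\log K$ always suffices, and a factor $\sqrt{\log K}$ can be necessary.

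### 1.1. Our Contributions

Throughout, write $\Lambda(K,m)=\log_2(2+\min\{K,m\})$.

**The ReSync Meta-Algorithm.** Section 4 considers problems in which one edit changes the optimum by $O(1)$ and the current state changes it by $O(f)$. Given $N$ predicted sequences, the best of which is at edit distance $K$ from the input, ReSync has regret $O(K\Lambda(K,f)+f\log N)$. It is deterministic and does not know $K$. The bound is independent of the horizon and the alphabet.

**Application I: Block Forecasting.** Section 5 determines the minimax loss of forecasting in blocks of length at most $m$. It is $\Theta(K\sqrt{\Lambda(K,m)})$ for both deterministic and randomized learners. With substitutions alone, the loss is at most $K$. The lower bound transfers to decision problems and rules out a general linear guarantee.

**Applications II and III: Servers, Caching, and Task Systems.** Sections 6 and 7 give regret $O(K\Lambda(K,k)+k\log N)$ for $k$-server and caching, and the optimal $O(K+\log N)$ for metrical task systems, on spaces of unit diameter.

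The forecasting and task-system bounds are tight up to constants. For general decision problems, a factor $\sqrt{\Lambda(K,f)}$ remains between our bounds. We do not know whether caching needs any logarithmic factor.

## 2. Related Work

**Sequence Predictions.** Indyk et al. (2022) study page migration with a predicted request sequence. For caching with $N$ candidate sequences, Eliáš et al. (2024) obtain regret $O(\mu+k\log N)$, where $\mu$ is the Hamming distance to the best candidate. Chen et al. (2025) give position-wise guarantees for all problems of bounded influence. We use their notion of influence, and Lemma 1 adapts their analysis of replanning to edit errors. Other models supply a fresh prediction with each request, so no alignment has to be inferred (Lykouris and Vassilvitskii 2021).

**Online Alignment.** The random walks of Saha (2014) and Chakraborty et al. (2016) scan two strings from left to right and align them with $O(K^2)$ edits, with constant probability. One can also view the offset between the strings as the state of a task system on $O(K)$ points. The general competitive ratios for such systems are $O(K)$ deterministically (Borodin et al. 1992) and $O(\log^2K)$ with randomization (Bubeck et al. 2019). Theorem 1 achieves the factor $O(\log K)$ deterministically. We know of no earlier superlinear lower bound for online alignment.

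**Mistake Bounds.** Our single-scale tracker uses weighted majority (Littlestone and Warmuth 1994) with weight sharing triggered by errors (Herbster and Warmuth 1998). Running one learner per scale is familiar from online regression (Daskalakis and Golowich 2022). Using square summability to reduce a sum over $H$ scales to $\sqrt H$ is in the spirit of the ellipsoid theorem (Talagrand 2014).

## 3. The Edit-Distance Framework

Let $\mathrm{ed}(u,v)$ be the least number of insertions, deletions, and substitutions that turn $u$ into $v$. Write $u_{i:j}$ for a substring. We use three standard facts; see Ukkonen (1985) for the third.

- **(E1)** $\mathrm{ed}$ is a metric, and $\mathrm{ed}(uu',vv')\le \mathrm{ed}(u,v)+\mathrm{ed}(u',v')$.
- **(E2)** $\mathrm{ed}(wu,wv)=\mathrm{ed}(u,v)$.
- **(E3)** The prefix distance $\delta_n(u,v)=\mathrm{ed}(u_{1:n},v_{1:n})$ is nondecreasing in $n$.

**Predictions.** The learner receives a set $\mathcal X$ of $N$ strings. The request string $y$ is fixed in advance and revealed from left to right. Put $K=\min_{x\in\mathcal X}\mathrm{ed}(x,y)$. All strings have length $T$. Padding with null requests ensures this and at most doubles $K$. Positions of a predicted string outside $1,\dots,T$ hold a fixed symbol.

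**Definition 1 (Plan sequence).** A *plan sequence* consists of strings $z^{(0)},\dots,z^{(T)}$ of length $T$, where $z^{(t)}$ is computed from $\mathcal X$ and $y_{1:t}$ and begins with $y_{1:t}$. Its *revision* at time $t$ is $\rho_t=\mathrm{ed}(z^{(t-1)},z^{(t)})$.

**Decision problems.** The learner starts in state $s_0$. On seeing $y_t$, it chooses $s_t$ and pays $c(s_{t-1},y_t,s_t)\in[0,\infty]$. Let $V(s,u)$ be the least cost of serving the string $u$ from state $s$. We assume this minimum is finite and attained. *Regret* is the learner's total cost minus $V(s_0,y)$.

**Definition 2 (Regularity).** For $\lambda>0$ and $f\ge1$, a problem is *$(\lambda,f)$-regular* if, for all states $s,s'$ and strings $u,u'$,
$$
|V(s,u)-V(s,u')|\le\lambda\,\mathrm{ed}(u,u'),\qquad |V(s,u)-V(s',u)|\le\lambda f .
$$

The second condition is the bounded-influence property of Chen et al. (2025). To *follow* a plan sequence, choose $s_t$ to minimize $c(s_{t-1},y_t,s)+V(s,z^{(t)}_{t+1:T})$ over $s$. This takes one offline optimization per request.

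**Lemma 1.** *In a $(\lambda,f)$-regular problem, following a plan sequence incurs regret at most $2\lambda\sum_t\min\{\rho_t,f\}$.*

The proof is in Section EC.1.

## 4. The ReSync Meta-Algorithm

By Lemma 1, we need a plan whose total revision is small. Few mistakes are not enough, since a single change of alignment can revise the plan by order $K$. ReSync therefore runs one tracker per scale and limits the tracker of scale $r$ to revisions of size $O(r)$.

### 4.1. Tracking at a Single Scale

Fix an integer $r\ge1$ and the tolerance $a=4(r-1)$. An *expert* is a pair $(x,d)$ with $x\in\mathcal X$, $d\in r\mathbb Z$, and $|d|\le T+r$. Its initial weight is $1/N$ if $d=0$ and zero otherwise. A *majority* is a set of experts holding more than half of the total weight.

The tracker works in epochs, the first of which starts at $\tau=0$.

1. In an epoch starting at $\tau$, expert $i=(x,d)$ proposes $g_i=y_{1:\tau}\,x_{\tau+d+1:T+d}$.
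2. Let $n_i$ be the largest $n\le T$ for which $\{j:\delta_n(g_i,g_j)\le2a\}$ is a majority. The *leader* is the proposal that maximizes $n_i$ among experts of positive weight.
3. At time $t$, expert $i$ *fails* if $\delta_t(g_i,y)>a$. The epoch ends when the nonfailing experts cease to be a majority.
4. Each failing expert $(x,d)$ then gives up its weight $w$, and $(x,d+jr)$ receives $w2^{-|j|}/6$ for every $j\in\mathbb Z$. Weight sent out of range is discarded. A new epoch starts immediately with $\tau=t$.

**Lemma 2.** *After time $t$ is processed, the leader $g$ satisfies $\delta_t(g,y)\le12(r-1)$. The number of completed epochs is at most*
$$
4\ln N+12\,\frac Kr\,\mathbb I(r\le K).
$$

For $r=1$, the leader predicts the next symbol with at most $12K+4\ln N$ mistakes.

### 4.2. Combining the Scales

Define $\mathrm{splice}_R(g,z)=g_{1:n}\,z_{n+1:T}$, where $n$ is the largest index with $\delta_n(g,z)\le R$. This string copies $g$ for as long as a budget of $R$ edits to $z$ allows.

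> **Algorithm 1: ReSync.** Set $H=\lceil\log_2f\rceil$ and run trackers at the scales $2^0,\dots,2^H$. At each time $t=0,\dots,T$:
>
> 1. Update the trackers, and let $g^0,\dots,g^H$ be their leaders.
> 2. Set $z^H=g^H$. For $h=H-1,\dots,0$, set $z^h=\mathrm{splice}_{36\cdot2^h}(g^h,z^{h+1})$.
> 3. Output $z^{(t)}=z^0$.

**Theorem 1.** *ReSync computes a plan sequence in time polynomial in $T$, $N$, and $\log f$, and*
$$
\sum_{t=1}^T\min\{\rho_t,f\}=O\big(K\Lambda(K,f)+f\log N\big).
$$
*In particular, if $\mathcal X=\{x\}$ and $f=T$, it transforms $z^{(0)}=x$ into $z^{(T)}=y$ with $O(K\log(2+K))$ edits in total.*

*Proof idea.* Leaders at adjacent scales are both close to the observed prefix, so every splice cuts at or after the present time. A change of leader at scale $r$ moves the plan by $O(r)$. For one prediction, this happens $O(K/r)$ times, so each scale contributes $O(K)$. Section EC.2 proves Lemma 2 and the theorem.

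Combining Theorem 1 with Lemma 1 gives the general guarantee.

**Theorem 2.** *In every $(\lambda,f)$-regular problem, following ReSync incurs regret*
$$
O\big(\lambda\,(K\Lambda(K,f)+f\log N)\big).
$$

## 5. Application I: Block Forecasting

### 5.1. Problem Setting

The learner knows one prediction $x$ and integers $K,m\ge1$. In this section, $K$ is a known upper bound on $\mathrm{ed}(x,y)$. The string $y$ is cut into blocks of length at most $m$. In each round, the learner is told the next block's length and forecasts the block. It then sees the block and pays the edit distance between the two.

Let $F(K,m)$ be the minimax expected total loss of randomized learners, maximized over $T$ and $x$. The alphabet is arbitrary, with at least two symbols.

### 5.2. The Minimax Loss

**Theorem 3.** *$F(K,m)=\Theta\big(K\sqrt{\Lambda(K,m)}\big)$, with universal constants. A deterministic learner attains the upper bound. The lower bound holds for binary strings.*

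The upper bound uses the fact that one Lipschitz function cannot be maximally hard to describe at every scale.

**Lemma 3.** *There is a universal $C_0\ge1$ with the following property. For all $L,\nu>0$ and integers $H\ge1$, there are distributions $\pi_0,\dots,\pi_{H-1}$ on countable sets of functions $[0,L]\to\mathbb R$ such that every $\nu$-Lipschitz $\psi$ with $\psi(0)=0$ has approximations $\psi_h$ satisfying*
$$
\|\psi_h-\psi\|_\infty\le\frac{2^h}8,\qquad \sum_{h=0}^{H-1}2^h\ln\frac1{\pi_h(\psi_h)}\le C_0\,\nu L\sqrt H .
$$

We apply the lemma with
$$
H=\lfloor\log_2\min\{K,m\}\rfloor+1,\qquad L=\lceil100\,C_0K\sqrt H\rceil,\qquad \nu=6K/L .
$$

> **Algorithm 2: Clocked forecaster.** The experts at level $h$ are functions, initially weighted by $\pi_h$. A clock $\theta$ starts at $1$. To forecast $y_{\tau+1:t}$:
>
> 1. Expert $\phi$ proposes $x_{\tau+d+1:t+d}$, where $d$ is an integer nearest to $\phi(\theta)$.
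> 2. A level-$h$ expert *fails* on a string $v$ if its proposal is at edit distance more than $4(2^h-1)$ from $v$. Level $h$ *rejects* $v$ if its nonfailing experts are not a majority. Let $h(v)$ be the highest rejecting level, or $-1$ if there is none.
> 3. Forecast a string $v$ minimizing $h(v)$ among strings of length $t-\tau$ within distance $2K$ of $x_{\tau+1:t}$.
> 4. Observe the block $b$. If $h=h(b)\ge0$, halve the weights of the level-$h$ experts that fail on $b$, and advance $\theta$ by $2^h$.

Unlike Algorithm 1, this procedure is not claimed to be efficient.

*Proof idea.* The total loss is at most $16$ times the clock's advance. If the clock advanced by $L$, the true offset, viewed as a function of the clock, would agree with a $\nu$-Lipschitz function on most ticks. Lemma 3 then bounds the advance by less than $L$, a contradiction.

For the lower bound, the offset is a sum of random triangular waves at $H$ scales. Their slopes partly cancel, so the edit cost grows as $\sqrt H$. Periodic blocks reveal only a residue of the offset. These residues are independent, so the learner pays separately at all $H$ scales. Sections EC.3 and EC.4 give the proofs.

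### 5.3. Consequences for Decision Problems

With one prediction and only substitution errors, the plans $y_{1:t}\,x_{t+1:T}$ give regret at most $2\lambda$ per error by Lemma 1. Edit errors admit no such guarantee.

**Corollary 1.** *For all integers $K,f\ge1$, there are a $(2,f)$-regular problem and a prediction $x$ such that every randomized algorithm has expected regret $\Omega(K\sqrt{\Lambda(K,f)})$ on some $y$ with $\mathrm{ed}(x,y)\le K$.*

Section EC.5 gives the proof. Taking $f=K$ and applying Lemma 1 shows that every randomized plan sequence needs $\Omega(K\sqrt{\log K})$ expected edits in the worst case.

## 6. Application II: The $k$-Server Problem and Caching

### 6.1. Problem Setting

A state places $k$ servers in a metric space of diameter $\Delta$. A request is a point that the next state must cover. The cost is the minimum matching distance between consecutive states. Caching is the case of the uniform metric, with $\Delta=1$.

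### 6.2. Applying ReSync

Inserting a request cannot lower the optimum. It raises the optimum by at most $2\Delta$, since a server can visit the point and return. Two strings that differ by a substitution arise from the same string by one insertion each, so their optima also differ by at most $2\Delta$. Any two states are within distance $k\Delta$. The problem is therefore $(2\Delta,k)$-regular.

**Corollary 2.** *Following ReSync costs at most*
$$
\mathrm{Opt}+O\big(\Delta\,(K\Lambda(K,k)+k\log N)\big).
$$

The algorithm is deterministic and runs in polynomial time, because the offline problem is a minimum-cost flow (Chrobak et al. 1991).

**Comparison with Hamming guarantees.** Since $K\le\mu$, our caching bound exceeds that of Eliáš et al. (2024) by at most a factor $O(\log(2+k))$. It can be smaller by an unbounded factor. If $x$ has no two equal consecutive requests and $y$ is $x$ delayed by one step, then $K\le2$ while $\mu\ge T-1$.

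## 7. Application III: Metrical Task Systems

### 7.1. Problem Setting

The states form a finite metric space of diameter $\Delta>0$. A request assigns a service cost to every state, finite for at least one. The learner pays its movement plus the service cost at its new state.

### 7.2. Applying ReSync

Subtracting each request's minimum cost leaves regret unchanged, so we may assume that every request has a free state. The argument of Section 6.2 then shows that the problem is $(2\Delta,1)$-regular.

**Corollary 3.** *Following ReSync incurs regret $O(\Delta(K+\log N))$. This is optimal on every such space, even among randomized algorithms.*

For optimality, take points $p,q$ at distance $\Delta$ and give all other states infinite cost. Repeat the following three requests $n$ times:

1. Force the learner to $p$.
2. Charge $\Delta$ at $p$ and zero at $q$.
3. Force the learner to a uniformly random one of $p,q$.

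Either response to the second request has expected regret $\Delta/2$. A single prediction is within $n$ edits of every outcome. Alternatively, $2^n$ predictions contain all outcomes. These two choices give the two terms of the lower bound.

## 8. Conclusion and Future Directions

Sequence predictions remain useful under insertions and deletions, with regret nearly linear in edit distance and independent of the horizon. Synchronization nevertheless has a price. For block forecasting, that price is exactly of order $\sqrt{\Lambda(K,m)}$.

Three questions remain. The first is where the optimal total revision lies between $K\sqrt{\log K}$ and $K\log K$. The second is whether caching and $k$-server admit regret $O(K)$. The third is whether the optimal forecasting rate is attainable in polynomial time.

---

# Electronic Companion

## EC.1. Alignments and Replanning

**Lemma EC.1.** *Suppose $\mathrm{ed}(x,y)\le K$. There are integer offsets $d_0=0,d_1,\dots,d_T$ in $[-T,T]$ and integers $e_t\ge|d_t-d_{t-1}|$ with $\sum_te_t\le K$, such that the following holds. With $e(\tau,t)=\sum_{i=\tau+1}^te_i$, every $d\in\mathbb Z$ and $0\le\tau\le t\le T$ satisfy*
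$$
\mathrm{ed}(x_{\tau+d+1:t+d},\,y_{\tau+1:t})\le2|d-d_\tau|+2e(\tau,t). \tag{1}
$$

*Proof.* An optimal edit script cuts $x$ into consecutive, possibly empty pieces $x_{i_{t-1}+1:i_t}$, with $i_0=0$, whose costs $e_t=\mathrm{ed}(x_{i_{t-1}+1:i_t},y_t)$ sum to $\mathrm{ed}(x,y)$. Put $d_t=i_t-t$. Comparing lengths gives $|d_t-d_{t-1}|\le e_t$.

By (E1), $x_{i_\tau+1:i_t}$ is within distance $e(\tau,t)$ of $y_{\tau+1:t}$. Moving its endpoints to $\tau+d+1$ and $t+d$ costs at most
$$
|d-d_\tau|+|d-d_t|\le2|d-d_\tau|+e(\tau,t).
$$
The triangle inequality gives (1). ∎

**Proof of Lemma 1.** Let $C_t$ be the learner's cost through time $t$. For a string $z$ beginning with $y_{1:t}$, define
$$
G_t(z)=C_t+V(s_t,z_{t+1:T})-V(s_0,z).
$$
Then $G_0\equiv0$, and $G_T(y)$ is the regret. The choice of $s_t$ gives $G_t(z^{(t)})=G_{t-1}(z^{(t)})$. Hence the regret equals
$$
\sum_{t=1}^T\big[G_{t-1}(z^{(t)})-G_{t-1}(z^{(t-1)})\big].
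$$
Both plans in the $t$-th term begin with $w=y_{1:t-1}$. By (E2) and the first regularity condition, the term is at most $2\lambda\rho_t$.

Splitting a schedule after $w$ and applying the second condition gives, for every $u$,
$$
|V(s_0,wu)-V(s_0,w)-V(s_{t-1},u)|\le\lambda f .
$$
Thus $G_{t-1}(wu)$ is within $\lambda f$ of $C_{t-1}-V(s_0,w)$, which does not depend on $u$. The $t$-th term is therefore also at most $2\lambda f$. ∎

## EC.2. Supplementary Proofs for Section 4

### EC.2.1. Proof of Lemma 2

*Accuracy.* If an epoch starts at time $t$, its leader begins with $y_{1:t}$ and the claim is immediate. Otherwise, the nonfailing experts form a majority $A$. Any two of their proposals are within $2a$ in $\delta_t$, so some expert of positive weight has $n_i\ge t$.

The leader $g$ has at least as large a value. By (E3), the set $\{j:\delta_t(g,g_j)\le2a\}$ is a majority. It intersects $A$, so $\delta_t(g,y)\le3a=12(r-1)$.

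*Number of epochs.* Since $\sum_j2^{-|j|}/6=1/2$, each completed epoch multiplies the total weight by at most $3/4$.

Apply Lemma EC.1 to a best prediction $x$. Maintain an anchor time $\alpha$, initially zero, and the reference expert $(x,d)$ with $d=r\lfloor d_\alpha/r\rfloor$. If this expert does not fail when an epoch ends, its weight does not decrease. If it fails at the end $t$ of an epoch that started at $\tau\ge\alpha$, then (E2) and (1) give
$$
4(r-1)<2|d-d_\tau|+2e(\tau,t)\le2(r-1)+2e(\alpha,t).
$$
By integrality, $e(\alpha,t)\ge r$.

In that case, move the anchor to $t$. The reference offset changes by $jr$, where
$$
|j|\le e(\alpha,t)/r+1\le2e(\alpha,t)/r .
$$
The new reference expert receives a fraction $2^{-|j|}/6\ge24^{-e(\alpha,t)/r}$ of the old one's weight.

The intervals between anchors are disjoint, so the final reference weight is at least $24^{-K/r}/N$. If $r>K$, the reference expert never fails and its weight is at least $1/N$. After $n$ completed epochs, the total weight is at most $(3/4)^n$. The claim follows from $1/\ln(4/3)<4$ and $\ln24/\ln(4/3)<12$. ∎

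### EC.2.2. Proof of Theorem 1

*The output is a plan.* Fix $t$. We show by downward induction that $z^h_{1:t}=g^h_{1:t}$. This holds for $h=H$. If it holds for $h+1$, Lemma 2 gives
$$
\delta_t(g^h,z^{h+1})=\delta_t(g^h,g^{h+1})\le12\cdot2^h+12\cdot2^{h+1}=36\cdot2^h .
$$
The splice therefore cuts at some $n\ge t$, which completes the induction. Since $\delta_t(g^0,y)=0$, the output begins with $y_{1:t}$.

*Revisions.* By (E1), $\mathrm{ed}(z^h,z^{h+1})\le36\cdot2^h$. Summing gives $\mathrm{ed}(z^0,z^{h+1})\le72\cdot2^h$.

If no epoch ends at time $t$, then $\rho_t=0$. Otherwise, let $h$ be the highest level at which one ends. If $h<H$, then $z^{h+1}$ is unchanged, because it depends only on $g^{h+1},\dots,g^H$. Both the old and new outputs are within $72\cdot2^h$ of it, so $\rho_t\le144\cdot2^h$. If $h=H$, then $f\le2^h$. Lemma 2 now gives
$$
\sum_t\min\{\rho_t,f\}\le144\sum_{h=0}^H\big(4\cdot2^h\ln N+12K\,\mathbb I(2^h\le K)\big)
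=O\big(f\log N+K\Lambda(K,f)\big).
$$

*Running time.* Each tracker has $O(NT)$ experts and at most $T$ completed epochs. Its weights have polynomial bit length, and dynamic programming computes the prefix distances.

Finally, if $\mathcal X=\{x\}$, every initial leader is $x$, so $z^{(0)}=x$. Since $\rho_t\le T$, the choice $f=T$ bounds the total revision. ∎

## EC.3. Proof of the Upper Bound in Theorem 3

### EC.3.1. Proof of Lemma 3

*Expansion.* Rescale the argument by $\nu$ and reflect at the right endpoint. It suffices to approximate a $1$-Lipschitz function $\psi$ on $[0,B]$, where $B=2\nu L$, that vanishes at both endpoints.

For each dyadic subinterval $I$ of $[0,B]$, let $\omega_I(\theta)=\mathrm{dist}(\theta,\mathbb R\setminus I)$. Integrating the Haar expansion of $\psi'$ gives the uniformly convergent series
$$
\psi=\sum_I\beta_I\omega_I,\qquad|\beta_I|\le1,\qquad\sum_I\beta_I^2|I|=\int_0^B(\psi')^2\le B. \tag{2}
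$$

*Quantization.* At level $h$, assign to $I$ the integer $i=i(I,h)$ determined by
$$
2^i\le\frac{|I|}{2^h\sqrt H}<2^{i+1}.
$$
For fixed $h$, different interval lengths have different indices. For fixed $I$, different levels have different indices.

Put $w_i=1/(32(1+|i|)^2)$, so that $\sum_{i\in\mathbb Z}w_i\le1/8$. Round each peak height $\beta_I|I|/2$ toward zero to $n_I2^hw_i$, with $n_I\in\mathbb Z$. Let $\psi_h$ be the resulting function. At any point, at most one $\omega_I$ of each length is nonzero. Hence $\|\psi_h-\psi\|_\infty\le2^h/8$. Only finitely many $n_I$ are nonzero, because $2^i/w_i\to0$ as $i\to-\infty$.

*Priors.* Put $\gamma_i=4^{-i}$ for $i\ge0$ and $\gamma_i=|i|$ for $i<0$. Under $\pi_h$, the integers $n_I$ are independent, with
$$
\Pr(n_I=n)=\frac{e^{-\gamma_in^2}}{Z_i},\qquad Z_i=\sum_{n\in\mathbb Z}e^{-\gamma_in^2}.
$$
For $i\ge0$, we have $Z_i\le1+\sqrt\pi\,2^i$. For $i<0$, we have $\ln Z_i\le4e^{-|i|}$. Consequently, the universal constants
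$$
A_1=\sum_{i\in\mathbb Z}2^{-i}\ln Z_i,\qquad A_2=\sum_{i\in\mathbb Z}\frac{2^i\gamma_i}{w_i^2}
$$
are finite.

*Description length.* At level $h$, at most $B/(2^{i+h}\sqrt H)$ intervals have index $i$. Thus
$$
2^h\sum_I\ln Z_{i(I,h)}\le A_1B/\sqrt H. \tag{3}
$$
In particular, $\pi_h$ is supported on the countable set of finitely supported coefficient sequences. Rounding toward zero also gives
$$
2^h\gamma_in_I^2\le\frac{\gamma_i\beta_I^2|I|^2}{4\cdot2^hw_i^2}\le\sqrt H\,\beta_I^2|I|\,\frac{2^i\gamma_i}{w_i^2}. \tag{4}
$$
Sum (3) over the $H$ levels. Sum (4) first over levels and then over intervals, using (2). Since $\ln(1/\pi_h(\psi_h))\le\sum_I(\gamma_in_I^2+\ln Z_i)$, we obtain
$$
\sum_h2^h\ln\frac1{\pi_h(\psi_h)}\le(A_1+A_2)B\sqrt H .
$$
Take $C_0=2(A_1+A_2)$. ∎

### EC.3.2. Analysis of Algorithm 2

*Loss in one round.* By (1) with $d=0$, the true block $b$ is within $2K$ of $x_{\tau+1:t}$. It is therefore a candidate in Step 3, and the forecast $v$ satisfies $h(v)\le h(b)$. Write $h=h(b)$.

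If $h<H-1$, level $h+1$ rejects neither string. The two nonfailing majorities intersect, so
$$
\mathrm{ed}(v,b)\le8(2^{h+1}-1).
$$
If $h=H-1$, then $\mathrm{ed}(v,b)\le\min\{m,4K\}\le4\cdot2^H$. Thus the loss is zero when $h=-1$, and at most $16\cdot2^h$ otherwise.

It remains to show that the total advance of the clock stays below $L$. This also ensures that $\phi(\theta)$ is always defined. Suppose otherwise, and stop at the first round in which the advance reaches $L$.

*A Lipschitz comparator.* A round that starts at clock value $\theta$ and updates level $h$ *owns* the ticks $\theta,\dots,\theta+2^h-1$. For each owned tick $j$, let $g(j)$ be the offset $d_\tau$ from Lemma EC.1 at the start of that round's block. Set $g(0)=0$. Then $g$ has total variation at most $K$.

Set $\psi(0)=0$, and let $\psi(j)$ be the point of $[\psi(j-1)-\nu,\psi(j-1)+\nu]$ nearest to $g(j)$. Linear interpolation makes $\psi$ a $\nu$-Lipschitz function. By construction,
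$$
|g(j)-\psi(j)|\le|g(j-1)-\psi(j-1)|+|g(j)-g(j-1)|-\nu\,\mathbb I(\psi(j)\ne g(j)).
$$
Summing shows that $\psi$ and $g$ disagree on at most $K/\nu$ ticks. Let $\psi_h$ be the approximations of $\psi$ on $[0,L]$ given by Lemma 3.

*Failures of the comparator.* Call a round that updates level $h$ *bad* if either of the following holds:

- $\psi$ and $g$ disagree on all its ticks;
- its block has alignment cost $e(\tau,t)\ge2^h$.

Let $b_h$ be the number of bad rounds at level $h$. Ticks and blocks of different rounds are disjoint, so
$$
\sum_h2^hb_h\le K/\nu+K. \tag{5}
$$

Consider any other round that updates level $h$. The function $g$ is constant on its ticks and agrees with $\psi$ at one of them. Since $\nu\le1/8$,
$$
|\psi_h(\theta)-d_\tau|\le2^h/8+\nu2^h\le2^h/4 .
$$
Rounding at most doubles the distance to the integer $d_\tau$. The offset used by $\psi_h$ is therefore within $2^h-1$ of $d_\tau$. By (1), its proposal is within $4(2^h-1)$ of the block, so $\psi_h$ does not fail.

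*Combining the levels.* Suppose level $h$ is updated $M_h$ times. Each update multiplies its total weight by at most $3/4$, so
$$
(3/4)^{M_h}\ge\pi_h(\psi_h)\,2^{-b_h}.
$$
Hence $M_h\le4\ln(1/\pi_h(\psi_h))+3b_h$. Lemma 3, inequality (5), and $\nu=6K/L$ give
$$
L\le\sum_h2^hM_h\le24C_0K\sqrt H+\frac L2+3K\le0.77L,
$$
a contradiction. The total loss is at most $16L=O(K\sqrt{\Lambda(K,m)})$. ∎

## EC.4. Proof of the Lower Bound in Theorem 3

Take $x=0^K$ and reveal $K$ independent fair bits one at a time. Every learner has expected loss at least $K/2$, which proves the claim when $\min\{K,m\}<256$.

Otherwise, let $H\ge1$ be the largest integer with $16^{H+1}\le\min\{K,m\}$. Set
$$
U=2^H,\qquad n=\Big\lfloor\frac K{12U^2\sqrt H}\Big\rfloor\ge1 .
$$
There will be $nU$ blocks, each of length $m$.

*Construction.* Let $\mathcal I$ consist of the intervals $[a2^h,(a+1)2^h]\subseteq[0,nU]$ with $a\in\mathbb Z$ and $1\le h\le H$. Draw independent uniform signs $\xi_I$. For integers $0\le j\le nU$, define
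$$
D_j=U\sum_{I\in\mathcal I}\xi_I\,\mathrm{dist}(j,\mathbb R\setminus I).
$$
Then $D_0=D_{nU}=0$ and $|D_j|<U^2$. Each increment is $U$ times a sum of $H$ independent signs, so
$$
\mathbb E|D_j-D_{j-1}|\le U\sqrt H. \tag{6}
$$

For block $j$, put $q_j=\gcd(j,U)$ and $p_j=4Uq_j$. Note that $p_j\ge4U$ and $p_j^2\le m$. For positions $m(j-1)<i\le mj$, set
$$
x_i=\mathbb I(i\equiv0\bmod p_j),\qquad y_i=\mathbb I(i+D_j\equiv0\bmod p_j).
$$
The prediction $x$ is deterministic.

*The edit distance is small.* Extend $x$ by zeros, and let
$$
w_j=x_{m(j-1)+D_j+1\,:\,mj+D_j}.
$$
The pieces $x_{m(j-1)+D_{j-1}+1\,:\,mj+D_j}$ partition $x$. The $j$-th piece is within distance $|D_j-D_{j-1}|$ of $w_j$.

The string $w_j$ agrees with block $j$ of $y$ except possibly on the $|D_j|$ consecutive positions taken from outside block $j$ of $x$. On those positions, each string has at most $|D_j|/(4U)+1$ ones. Their Hamming distance is therefore at most $U/2+2\le2U$. By (E1) and (6),
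$$
\mathbb E\,\mathrm{ed}(x,y)\le nU(U\sqrt H+2U)\le3nU^2\sqrt H\le K/4 .
$$
By Markov's inequality, the event $\mathcal G=\{\mathrm{ed}(x,y)\le K\}$ has probability at least $3/4$.

*The blocks are independent.* If $q_j=U$, then $D_j=0$ and block $j$ is deterministic. Call the other blocks *active*.

An active $j$ is the midpoint of a unique $I_j\in\mathcal I$, of length $2q_j$. The intervals contributing to $D_j$ are exactly those containing $I_j$. For each such interval $I$, the distance $\mathrm{dist}(j,\mathbb R\setminus I)$ is an odd multiple of $q_j$. Flipping $\xi_I$ therefore changes $D_j$ by $p_j/2$ modulo $p_j$.

It follows that $D_j\bmod p_j$ takes two values, which are $p_j/2$ apart, and is determined by
$$
\chi_j=\prod_{I\supseteq I_j}\xi_I .
$$
Every interval in $\mathcal I$ equals $I_j$ for exactly one active $j$. The signs $\xi_I$ can be recovered from the $\chi_j$ from the longest intervals downward. The map $\xi\mapsto\chi$ is thus a bijection, and the $\chi_j$ are independent uniform signs. Given all earlier blocks, each active block is uniform over two strings.

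*The two strings are far apart.* Each string contains at least $p_j$ ones, because $m\ge p_j^2$. The positions of ones in the two strings are at least $p_j/2$ apart. A script with fewer than $p_j/2$ edits would preserve some one and move it by less than $p_j/2$, which is impossible. The edit distance between the strings is therefore at least $p_j/2$.

*Conclusion.* By the triangle inequality, any learner loses at least $p_j/4=Uq_j$ on an active block with probability at least $1/2$. Here we extend the learner arbitrarily to inputs that violate the promise. With probability at least $1/4$, this loss occurs and $\mathcal G$ holds.

For each $0\le h<H$, there are $nU/2^{h+1}$ blocks with $q_j=2^h$. Hence
$$
\mathbb E[\text{total loss}\cdot\mathbb I(\mathcal G)]\ge\frac U4\sum_{j\text{ active}}q_j=\frac{nU^2H}8\ge\frac{K\sqrt H}{192}.
$$
Some fixed $y$ with $\mathrm{ed}(x,y)\le K$ has at least this expected loss. Since $H=\Theta(\Lambda(K,m))$, the proof is complete. ∎

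## EC.5. Proof of Corollary 1

*A pipeline problem.* States are strings in $\{0,1\}^f$, requests are bits, and
$$
c(s,\sigma,s')=\mathrm{ed}(s,\;\sigma s'_{1:f-1}).
$$
The learner edits the pipeline so that it begins with the requested bit. That bit leaves, and a new bit is appended for free. We claim that
$$
V(s,u)=\delta_n(s,u),\qquad n=\min\{f,|u|\}. \tag{7}
$$

For the upper bound, replace $s_{1:n}$ by $u_{1:n}$ in the first step and thereafter append the correct future requests. For the lower bound, use induction on $|u|$, the empty case being immediate. If $u=\sigma u'$, then for every $s'$, (E1)–(E3) and the induction hypothesis give
$$
\delta_n(s,u)\le\delta_n(s,\sigma s')+\delta_{n-1}(s',u')\le c(s,\sigma,s')+V(s',u').
$$
Minimizing over $s'$ proves (7).

One edit to $u$ changes the right side of (7) by at most $2$, and its value lies in $[0,f]$. The problem is therefore $(2,f)$-regular.

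*Reduction.* Take the instance of Section EC.4 with $m=f$. Prepend $0^f$ to both strings and start from $s_0=0^f$. The edit distance is unchanged, and the offline optimum is zero by (7).

Any pipeline algorithm defines a forecaster: before each block, output the prefix of the current state of the required length. By (7), the algorithm pays at least the forecast's edit loss while serving that block. Its regret is therefore at least the forecaster's total loss. Section EC.4 shows that this is $\Omega(K\sqrt{\Lambda(K,f)})$ in expectation on some $y$ within distance $K$ of the prediction. ∎
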